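\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ham}{\mathcal{H}}
\newcommand{\opt}[1]{\hat{#1}}
\newcommand{\dd}{{\rm\,d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\Limsup}{Limsup}

\begin{document}

\title{Weakly Overtaking Optimal Controls of Independent Oscillators: a Threshold between Four and Five}
\author{Claude}
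\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The undiscounted linear oscillator with bounded control is a standard test for optimality conditions on an infinite horizon. We run $d$ uncoupled copies of it, with rationally independent frequencies and control reward $b\in(0,1)$, and ask which controls are weakly overtaking optimal for the total payoff. The known necessary conditions leave a polydisc of extremals. It contains a torus formed by the limits of finite horizon optima. For $d\le 4$ and almost all frequencies the whole polydisc is optimal. For $d\ge5$ almost every point of the torus is not. For $d\ge5$ and almost all frequencies the optimality of every extremal is decided, apart from one borderline value of a Diophantine exponent, and the optimal points of the torus form a residual set of Hausdorff dimension $(3d+1)/(d-1)$. For $d\ge5$ and badly approximable frequencies these points are characterized exactly by the divergence of a series.
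\end{abstract}

\section{Introduction}\label{sec:intro}

On an infinite horizon the maximum principle comes without a boundary condition for the adjoint variable $\psi$, see \cite{Halkin}. Several replacements are built from the gradient $\opt J_x(\tau,T)$ of the payoff over $[\tau,T]$ with respect to the state at time $\tau$. If this gradient converges as $T\to\infty$, then under suitable regularity its limit is the adjoint variable, see e.g.\ \cite{AseevVeliov}. For a gradient that is only bounded, Belyakov \cite{Belyakov2015} derived, also under regularity assumptions, the inequality
\begin{equation}\label{eq:B}
\liminf_{T\to\infty}\Big(\Ham(\opt x(\tau),u,\tau,\opt J_x(\tau,T),1)-\Ham(\opt x(\tau),\opt u(\tau),\tau,\opt J_x(\tau,T),1)\Big)\le0,
\end{equation}
where $\Ham$ is the \emph{Hamiltonian}, $u$ is any control value, and the pair $(\opt x,\opt u)$ is \emph{weakly overtaking optimal} (WOO).

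Khlopin \cite[Theorem 4.1, Corollary 4.3]{Khlopin2019} found a transversality condition for WOO controls that needs no asymptotic assumptions. When the problem is linear in the state and the gradient is bounded, it reads
\begin{equation}\label{eq:K}
\psi(0)\in\co\Limsup_{T\to\infty}\opt J_x(0,T),
\end{equation}
where $\Limsup$ is the set of limit points and $\co$ is the convex hull. The stronger inclusion
\begin{equation}\label{eq:L}
\psi(0)\in\Limsup_{T\to\infty}\opt J_x(0,T)
\end{equation}
arises for uniform versions of optimality, see \cite{Khlopin2013}.

The model case of an oscillating gradient is the linear oscillator of \cite[Example 1.2]{CHL}. In \cite[Example 4.3]{Belyakov2015} it is supplied with a reward $bu$ for the control, and the constant control is studied. In \cite[Remark 2, Example 5.3]{Khlopin2019} there is a periodic example in which the adjoint vectors of WOO controls fill exactly the ball given by (\ref{eq:K}), so that this condition cannot be tightened in general. Conditions that are both necessary and sufficient for linear problems are given in \cite{Belyakov2019}. They have to be tested against every admissible control, and they do not list the optimal ones.

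This paper asks what happens when several such oscillators run side by side at incommensurable speeds and their payoffs are added. On a finite horizon the problem splits into its components. On the infinite horizon the answer depends on their number. For up to four oscillators and almost all frequencies, the maximum principle with (\ref{eq:K}) is necessary and sufficient. For five oscillators, almost every extremal satisfying (\ref{eq:B})--(\ref{eq:L}) can be overtaken, although each of its components is WOO. Theorem~\ref{t:main} classifies the WOO controls for any number of oscillators and almost all frequencies, apart from one borderline case. Example~\ref{ex:five} gives five explicit periodic controls such that any four are jointly WOO, while all five are not.

\section{Statement of the problem}\label{sec:statement}

Throughout the paper $b\in(0,1)$, and $\omega=(\omega_1,\dots,\omega_d)$ is a vector of positive frequencies that are linearly independent over the rationals. The problem is
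\begin{align}
&\int_0^\infty\sum_{j=1}^d\big(\omega_jy_j(t)+bu_j(t)\big)\dd t\to\max_u,\label{eq:J}\\
&\dot x_j=\omega_jy_j,\quad \dot y_j=u_j-\omega_jx_j,\quad x_j(0)=y_j(0)=0,\quad j=1,\dots,d.\label{eq:dx}
\end{align}
Every measurable control with values in $[-1,1]^d$ is \emph{admissible}. For $d=1$ and $\omega_1=1$ this is \cite[Example 4.3]{Belyakov2015}. Solving (\ref{eq:dx}), we find the payoff up to time $T$:
\begin{equation}\label{eq:JT}
J(u,T)=\sum_{j=1}^d\int_0^T\big(b+\sin\omega_j(T-t)\big)\,u_j(t)\dd t.
\end{equation}

\begin{defn}\label{def:WOO}
A control $u$ \emph{overtakes} a control $\opt u$ if
$$\liminf_{T\to\infty}\big(J(u,T)-J(\opt u,T)\big)>0.$$
An admissible control is \emph{WOO} if no admissible control overtakes it.
\end{defn}

Controls that agree almost everywhere are identified. On $\CC^d$ we use the scalar product $\langle a,z\rangle=\operatorname{Re}\sum_j a_j\bar z_j$ and its norm $|\cdot|$. For a set $S$ of indices, $a_S$ is the vector $a$ with the components outside $S$ replaced by zero. We put
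$$p(T)=(e^{i\omega_1T},\dots,e^{i\omega_dT}),$$
and denote by $\DD^d$ the polydisc $|q_1|\le1,\dots,|q_d|\le1$ and by $\TT^d$ the torus $|q_1|=\dots=|q_d|=1$. By Kronecker's theorem $\Limsup_{T\to\infty}p(T)=\TT^d$. The letters $K$ and $c$ stand for positive constants that may change from line to line.

\section{Optimality conditions}\label{sec:conditions}

In the normal case the Hamiltonian is
$$\Ham=\sum_{j=1}^d\big(\omega_jy_j+bu_j+\psi^x_j\omega_jy_j+\psi^y_j(u_j-\omega_jx_j)\big).$$
The solutions of the adjoint system are $1+\psi_j^x(t)+i\psi_j^y(t)=q_je^{-i\omega_jt}$ with $q\in\CC^d$. The maximum condition gives the \emph{extremal}
\begin{equation}\label{eq:uq}
u^q_j(t)=\sign\sigma_j(t),\qquad \sigma_j(t)=b+\operatorname{Im}\big(q_je^{-i\omega_jt}\big).
\end{equation}
The gradient $\opt J_x(\cdot,T)$ is the adjoint solution that vanishes at $T$, so it corresponds to $q=p(T)$. Thus (\ref{eq:K}) means $q\in\DD^d$, and (\ref{eq:L}) means $q\in\TT^d$. By (\ref{eq:JT}) the optimal control for the horizon $T$ is $u^{p(T)}$. Hence the extremals with $q\in\TT^d$ are exactly the limit points in $L^1_{\rm loc}$ of finite horizon optima as $T\to\infty$.

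Every $u^q$ with $q\in\DD^d$ also satisfies (\ref{eq:B}). Indeed, the difference in (\ref{eq:B}) is an affine function of $p(T)$. Its lower limit is the minimum of this function over $\DD^d$, and its value at $q$ is not positive.

The first proposition is condition (\ref{eq:K}) of \cite{Khlopin2019} for our problem. A direct proof is included for completeness.

\begin{prop}[Necessary condition]\label{p:nec}
Every WOO control is $u^q$ for some $q\in\DD^d$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:nec}.\end{proof}

For $q\in\DD^d$ we call the index $j$ \emph{constant} if $|q_j|\le b$, \emph{inner} if $b<|q_j|<1$, and \emph{extreme} if $|q_j|=1$. In the first case $u_j^q\equiv1$. In the other two cases $u_j^q$ switches twice per period and determines $q_j$.

Which extremals are optimal depends on the arithmetic of the frequencies. We use three assumptions, each with its own exponent. In the first and the third, $S$ is a set of indices.

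\begin{assumption}[with exponent $\ell$]\label{a:eta}
Let $\eta_N(M)$ be the least value of $|k\cdot\omega|$ over the nonzero $k\in\ZZ^d$ with $|k_j|\le M$ for $j\in S$ and $|k_j|\le N$ for $j\notin S$. Then $\limsup_{M\to\infty}M^\ell\eta_N(M)>0$ for every $N\ge1$.
\end{assumption}

\begin{assumption}[with exponent $\nu>0$]\label{a:dio}
There is $c>0$ such that $|k\cdot\omega|\ge c|k|^{-\nu}$ for all nonzero $k\in\ZZ^d$.
\end{assumption}

\begin{assumption}[with exponent $\nu>0$]\label{a:ret}
There is $c>0$ such that $|p_S(t)-p_S(0)|\ge ct^{-1/\nu}$ for all $t\ge1$.
\end{assumption}

For $d\geq2$, the vector $\omega$ is called \emph{badly approximable} if Assumption~\ref{a:dio} holds with $\nu=d-1$. The next lemma collects standard facts.

\begin{lem}\label{l:generic}
1) For $|S|\le1$, Assumption~\ref{a:eta} holds with every $\ell\ge0$. For almost all $\omega$ it holds for every $S$ with $|S|\ge2$ and every $\ell\ge|S|-1$.\\
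2) For almost all $\omega$, and for all $\omega$ with algebraic components, Assumption~\ref{a:dio} holds with every $\nu>d-1$, and Assumption~\ref{a:ret} holds whenever $0<\nu<|S|-1$.\\
3) For badly approximable $\omega$, Assumption~\ref{a:ret} holds with $S=\{1,\dots,d\}$ and $\nu=d-1$.
\end{lem}
\begin{proof}
1) For $|S|\le1$ and fixed $N$ the numbers $k\cdot\omega$ have no accumulation point, so $\eta_N(M)\ge c$. Let $s=|S|\ge2$, and let $\omega$ range over a bounded box. The inequality $|k\cdot\omega|<aM^{1-s}$ holds on a set of measure at most $KaM^{1-s}/|k|$. The sum of $1/|k|$ over the relevant $k$ is at most $KM^{s-1}$. So $M^{s-1}\eta_N(M)<a$ on a set of measure at most $Ka$. By Fatou's lemma the same bound is valid for the set where this holds for all large $M$. Now let $a\to0$.

2), 3) Fix $j_0\in S$. If $t\ge1$ and $\delta=|p_S(t)-p_S(0)|$ is small, then each $\omega_jt$, $j\in S$, is within $2\delta$ of a positive multiple of $2\pi$. So there is an integer $1\le n\le Kt$ for which all $n\omega_j/\omega_{j_0}$, $j\in S$, are within $K\delta$ of integers. Thus Assumption~\ref{a:ret} follows from the lower bound $cn^{-1/\nu}$ for the simultaneous approximation of these $|S|-1$ irrational ratios. This bound and Assumption~\ref{a:dio} are given, in the stated ranges, by the Borel--Cantelli lemma for almost all $\omega$ and by Schmidt's theorem \cite{Schmidt} for algebraic $\omega$. In case 3) the bound is Khintchine's transference principle, see \cite[Chapter V]{Cassels}.
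\end{proof}

\begin{prop}[Sufficient condition]\label{p:suf}
Let $q\in\DD^d$, and let the set $S$ of its extreme indices have at most four elements. Let Assumption~\ref{a:eta} hold for $S$, with $\ell=2$ if there is an inner index and with $\ell=3$ otherwise. Then $u^q$ is WOO.
\end{prop}
\begin{proof}See Appendix~\ref{ap:suf}.\end{proof}

\begin{cor}[At most four oscillators]\label{c:four}
The WOO controls are exactly the extremals $u^q$, $q\in\DD^d$, for all $\omega$ if $d\le2$, and for almost all $\omega$ if $d=3$ or $d=4$. For any $d$ and $\omega$, the extremal $u^q$ is WOO whenever $q\in\DD^d$ has at most one extreme index.
\end{cor}
\begin{proof}
Combine Propositions~\ref{p:nec} and \ref{p:suf} with Lemma~\ref{l:generic}. It remains to check Assumption~\ref{a:eta} for $|S|=d=2$ and every $\omega$. If $M+1$ is the denominator of a convergent of $\omega_1/\omega_2$, then the best approximation property of convergents gives $\eta_N(M)\ge\omega_2/(2M+2)$.
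\end{proof}

Exceptional frequencies do exist for $d=3$, see Example~\ref{ex:three}. From five oscillators on, no choice of frequencies makes conditions (\ref{eq:B})--(\ref{eq:L}) sufficient.

\begin{prop}[Five or more oscillators]\label{p:five}
Let $d\ge5$. For every $\omega$ and almost every $q\in\TT^d$, the extremal $u^q$ is not WOO.
\end{prop}
\begin{proof}See Appendix~\ref{ap:five}.\end{proof}

To find the points of the torus that remain optimal, we measure how closely the finite horizon optima approach them. For $d\ge2$ and $q\in\TT^d$ put
$$\rho_n=\min_{2^n\le T\le2^{n+1}}|p(T)-q|.$$
The map $p$ is injective, so $\rho_n>0$ for all $n$ from some $n_0$ on. Consider the series
\begin{equation}\label{eq:W}
\sum_{n\ge n_0}\rho_n^{-2}\,2^{-n\nu/(\nu+2)}.
\end{equation}
It plays a role similar to that of Wiener's series in potential theory.

\begin{prop}[Series test]\label{p:series}
Let $d\ge2$ and $q\in\TT^d$.\\
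1) If Assumption~\ref{a:dio} holds with exponent $\nu$ and (\ref{eq:W}) diverges, then $u^q$ is WOO.\\
2) If Assumption~\ref{a:ret} holds for $S=\{1,\dots,d\}$ with exponent $\nu\ge3.9$ and (\ref{eq:W}) converges, then $u^q$ is not WOO.
\end{prop}
\begin{proof}See Appendix~\ref{ap:series}.\end{proof}

\begin{cor}[Necessary and sufficient condition]\label{c:bad}
Let $d\ge5$, let $\omega$ be badly approximable, and let $q\in\TT^d$. Then $u^q$ is WOO if, and only if,
$$\sum_{n\ge n_0}\rho_n^{-2}\,2^{-n(d-1)/(d+1)}=\infty.$$
\end{cor}
\begin{proof}
By Lemma~\ref{l:generic} both parts of Proposition~\ref{p:series} apply with $\nu=d-1$.
\end{proof}

The remaining points of the polydisc have many extreme indices and at least one index of another type.

\begin{prop}[Mixed extremals]\label{p:mixed}
Let $q\in\DD^d$, and let Assumption~\ref{a:ret} hold with exponent $\nu$ for the set $S$ of its extreme indices.\\
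1) If $\nu\ge2.9$ and there is an inner index, then $u^q$ is not WOO.\\
2) If $\nu\ge3.9$ and there is a constant index, then $u^q$ is not WOO.
\end{prop}
\begin{proof}See Appendix~\ref{ap:series}.\end{proof}

We can now state the main result. For $q\in\TT^d$ let $\gamma(q)$ be the supremum of the numbers $\gamma\ge0$ such that $|p(T)-q|\le T^{-\gamma}$ for arbitrarily large $T$. Put
$$\gamma_d=\frac{d-1}{2(d+1)}.$$

\begin{thm}[Classification]\label{t:main}
For almost all $\omega$ the following holds for every $b\in(0,1)$ and every $q\in\DD^d$. Let $s$ be the number of extreme indices of $q$.\\
1) If $s\le3$, then $u^q$ is WOO.\\
2) If $s=4$, then $u^q$ is WOO if, and only if, there is no inner index.\\
3) If $5\le s<d$, then $u^q$ is not WOO.\\
4) If $5\le s=d$, then $u^q$ is WOO when $\gamma(q)>\gamma_d$, and is not WOO when $\gamma(q)<\gamma_d$.\\
Moreover, for these $\omega$ and $d\ge5$ the set $W=\{q\in\TT^d: u^q\text{ is WOO}\}$ is residual in $\TT^d$ and has Hausdorff dimension
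$$\dim W=\frac{3d+1}{d-1}.$$
\end{thm}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\begin{rem}
The theorem does not decide the case $s=d\ge5$, $\gamma(q)=\gamma_d$. Corollary~\ref{c:bad} decides it for badly approximable frequencies, which form a null set.
\end{rem}

\begin{rem}
For almost all frequencies and $d=1,2,3,4,5,6,7,\dots$, the WOO limits of finite horizon optima form a set of dimension $1,2,3,4,4,\frac{19}5,\frac{11}3,\dots$ The place of the threshold can be read from (\ref{eq:W}). With $\nu=d-1$ and the typical order $\rho_n=2^{-n/(d-1)}$, the series diverges exactly when $d\le2+\sqrt5\approx4.24$.
\end{rem}

\section{Examples}

\begin{exmp}[any four are optimal, five are not]\label{ex:five}
Let $d=5$, $\omega_j=2^{(j-1)/5}$, and
$$\opt u_j(t)=\sign(b-\sin\omega_jt),\qquad j=1,\dots,5.$$
This is $u^q$ with $q=p(0)=(1,\dots,1)$. For $k\ne0$ the number $k\cdot\omega$ is a nonzero algebraic integer in a field of degree five. Its norm is a nonzero integer and its conjugates have modulus at most $K|k|$, so $\omega$ is badly approximable. Lemma~\ref{l:generic} gives $\rho_n\ge c2^{-n/4}$. The terms of the series in Corollary~\ref{c:bad} are then at most $K2^{-n/6}$, and $\opt u$ is not WOO.

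Now remove any one oscillator. By Lemma~\ref{l:generic} the four remaining frequencies satisfy Assumption~\ref{a:dio} with $\nu=3.1$. For them $\rho_n\le K2^{-n/\nu}$, see (\ref{eq:fill}) below. Since $2/3.1>3.1/5.1$, series (\ref{eq:W}) diverges, and the four remaining controls are jointly WOO. So every control that overtakes $\opt u$ differs from it in all five components.

The known conditions do not detect that $\opt u$ can be overtaken:
\begin{enumerate}
\item Inequality (\ref{eq:B}) holds, as it does on the whole polydisc.
\item Inclusion (\ref{eq:K}) holds with $\psi(0)=0$.
\item Inclusion (\ref{eq:L}) holds too, and $\opt u$ is a limit of finite horizon optima.
\end{enumerate}
\end{exmp}

\begin{exmp}[exceptional frequencies for three oscillators]\label{ex:three}
Khintchine's construction of singular linear forms, see \cite[Chapter V]{Cassels}, gives rationally independent positive $\omega_1,\omega_2,\omega_3$ with the following property. For every large $L=2^n$ there is $k\in\ZZ^3$ with $0<|k|\le L^{1/5}$ and $|k\cdot\omega|\le L^{-2}$.

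Write $q_j=e^{i\theta_j}$. By the Borel--Cantelli lemma, for almost all $\theta$ and all large $n$ the distance from $k\cdot\theta$ to $2\pi\ZZ$ is at least $n^{-2}$. For $T\in[L,2L]$ the distance from $k\cdot(\omega T-\theta)$ to $2\pi\ZZ$ is then at least $n^{-2}-2/L$. Hence $|p(T)-q|\ge cn^{-2}L^{-1/5}$. For $w(T)=-T^{0.49}q$ we get
$$\langle p(T)-q,w(T)\rangle=\tfrac12T^{0.49}|p(T)-q|^2\to\infty,$$
and Lemma~\ref{l:real} shows that $u^q$ is not WOO.

So for these frequencies almost no point of $\TT^3$ is optimal, while for typical frequencies all of them are. The limit set in (\ref{eq:K}) and (\ref{eq:L}) is the same in both cases.
\end{exmp}

\appendix

\section{Proof of Proposition \ref{p:nec} and two lemmas}\label{ap:nec}

For admissible controls $u$ and $\opt u$ put
$$v=u-\opt u,\qquad z_j(T)=i\int_0^Te^{i\omega_jt}v_j(t)\dd t,\qquad h(T)=b\sum_j\int_0^Tv_j(t)\dd t.$$
For every $q\in\CC^d$, with $\sigma_j$ as in (\ref{eq:uq}),
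\begin{equation}\label{eq:qz}
\langle q,z(T)\rangle+h(T)=\sum_j\int_0^T\sigma_jv_j\dd t.
\end{equation}
In particular, $\Delta(T):=J(u,T)-J(\opt u,T)=\langle p(T),z(T)\rangle+h(T)$.

\begin{proof}[Proof of Proposition \ref{p:nec}]
Let $\opt u$ be WOO, and consider the controls $u$ for which $v$ has bounded support. The final values $(z,h)$ form a convex set. By Kronecker's theorem $\liminf\Delta=h-\sum_j|z_j|$, so this set misses the open convex cone $h>\sum_j|z_j|$. Hence some nonzero functional $\langle q,z\rangle+\lambda h$ is nonpositive on the set and nonnegative on the cone.

The second property gives $|q_j|\le\lambda$ for all $j$, so we may take $\lambda=1$ and $q\in\DD^d$. Apply the first property to the control that equals $u^q$ on $[0,T]$ and $\opt u$ afterwards. By (\ref{eq:qz}), $\sum_j\int_0^T(|\sigma_j|-\sigma_j\opt u_j)\dd t\le0$. The zeros of $\sigma_j$ are isolated, so $\opt u=u^q$.
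\end{proof}

From now on $\opt u=u^q$ with $q\in\DD^d$. Then $\sigma_jv_j=-|\sigma_jv_j|$, and (\ref{eq:qz}) gives the usual decomposition of the increment into a terminal term and the \emph{loss} in the Hamiltonian:
\begin{equation}\label{eq:Delta}
\Delta(T)=\langle p(T)-q,z(T)\rangle-C(T),\qquad C(T)=\sum_j\int_0^T|\sigma_jv_j|\dd t.
\end{equation}

Let $S$ be the set of extreme indices. Write $q_j=|q_j|e^{i\theta_j}$ and $\rho(T)=|p_S(T)-q_S|$. Let $\xi(T)$ be the vector whose components $\xi_j\in[-\pi,\pi)$, $j\in S$, are congruent to $\omega_jT-\theta_j$ modulo $2\pi$. Then
\begin{equation}\label{eq:rad}
\langle p(T)-q,-q_S\rangle=\tfrac12\rho(T)^2,\qquad \tfrac12|\xi(T)|\le\rho(T)\le|\xi(T)|.
\end{equation}

The first lemma is the familiar quadratic growth at simple switchings, cf.\ \cite{Felgenhauer}.

\begin{lem}\label{l:growth}
If $|q_j|>b$, then for every interval $I$ of length at most one
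$$\Big(\int_I|v_j|\dd t\Big)^2\le K\int_I|\sigma_jv_j|\dd t.$$
\end{lem}
\begin{proof}
The function $\sigma_j$ is periodic and its zeros are simple. So for every $\lambda>0$ the part of $I$ where $|\sigma_j|\le\lambda$ has measure at most $K\lambda$. Since $|v_j|\le2$, we get $\int_I|v_j|\dd t\le K\lambda+\lambda^{-1}\int_I|\sigma_jv_j|\dd t$. Minimize over $\lambda$.
\end{proof}

Let $w$ be a locally absolutely continuous function with values in $\CC^d$, defined for large $T$. We call $\int|\dot w|^2\dd T$ its \emph{energy}.

\begin{lem}\label{l:real}
Let $w$ have finite energy, and let $w_j\equiv0$ for all constant indices. For every small $\alpha>0$ there is an admissible control $u$ such that $u_j=u^q_j$ for all constant indices and
$$\Delta(T)\ge\alpha\langle p(T)-q,w(T)\rangle-K\alpha^2-o(1)\quad\text{as }T\to\infty,$$
where $K$ does not depend on $\alpha$. In particular, $u^q$ is not WOO if
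\begin{equation}\label{eq:gain}
\liminf_{T\to\infty}\,\langle p(T)-q,w(T)\rangle>0.
\end{equation}
\end{lem}
\begin{proof}
Fix $j$ with $|q_j|>b$ and a time $t_0\geq0$ with $\sigma_j(t_0)\ne0$. Divide $[t_0,\infty)$ into periods $I_0,I_1,\dots$ of $\sigma_j$. Changing $w_j$ on a bounded interval, we may assume that it is defined on $[t_0,\infty)$ and $w_j(t_0)=0$.

Each $I_n$ contains two zeros $t',t''$ of $\sigma_j$. Shifting these switching times by $\epsilon',\epsilon''$ gives $z_j$ the increment
$$\pm2i\Big(\int_{t'}^{t'+\epsilon'}e^{i\omega_jt}\dd t-\int_{t''}^{t''+\epsilon''}e^{i\omega_jt}\dd t\Big)$$
over $I_n$. This is a smooth function of $(\epsilon',\epsilon'')$ that does not depend on $n$. The two zeros are not half a period apart, since otherwise $\sigma_j(t')+\sigma_j(t'')=2b\ne0$. So the differential at the origin is invertible, and each small increment $\zeta\in\CC$ is attained with $|\epsilon'|+|\epsilon''|\le K|\zeta|$. The loss on $I_n$ is then at most $K|\zeta|^2$, and the variation of $z_j$ on $I_n$ is at most $K|\zeta|$.

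Take for $\zeta$ the increment $\zeta_n$ of $\alpha w_j$ over $I_n$. We have $|\zeta_n|^2\le K\alpha^2\int_{I_n}|\dot w_j|^2\dd t$, so this is possible for all $n$ when $\alpha$ is small. Doing so for every such $j$, we obtain $C(T)\le K\alpha^2$. The functions $z_j$ and $\alpha w_j$ agree at the ends of the periods, and their variations on $I_n$ tend to zero. Thus $z-\alpha w\to0$, and the claim follows from (\ref{eq:Delta}).
\end{proof}

\section{Proof of Proposition \ref{p:suf}}\label{ap:suf}

We average $\Delta(T)$ with a weight that favours the horizons at which $p_S(T)$ is close to $q_S$. The weight is a product of positive trigonometric kernels, as in the proof of Kronecker's theorem by Bohr and Jessen \cite{BohrJessen}.

\begin{proof}
For each constant index we replace $q_j$ by $0$. This does not change $u^q$ and makes $\sigma_j\equiv b$.

\textbf{The weight.} Let $g_n=\sqrt{2/(M+1)}\,\sin\frac{\pi n}{M+1}$ for $1\le n\le M$, and $g_n=0$ for other integers $n$. The Fej\'er--Korovkin kernel $\varphi_M(x)=|\sum_n g_ne^{inx}|^2$ has degree $M-1$ and satisfies $0\le\varphi_M\le M$. Its Fourier coefficients are $\opt\varphi_M(k)=\sum_n g_{n+k}g_n\in[0,1]$, and
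\begin{equation}\label{eq:FK}
\opt\varphi_M(0)=1,\quad\opt\varphi_M(\pm1)=\cos\frac{\pi}{M+1},\quad|\opt\varphi_M(k)-\opt\varphi_M(k-1)|\le\frac\pi M.
\end{equation}
The last bound follows from Cauchy's inequality, because $\sum_n(g_{n+1}-g_n)^2=2-2\cos\frac\pi{M+1}$.

Fix $N\ge2$ with $\cos\frac\pi{N+1}\ge|q_j|$ for all $j\notin S$. Put $\kappa_j=\varphi_M$ for $j\in S$. For $j\notin S$ put $\kappa_j=1-\lambda_j+\lambda_j\varphi_N$ with $\lambda_j=|q_j|/\cos\frac\pi{N+1}$, so that $\kappa_j\ge0$ and $\opt\kappa_j(\pm1)=|q_j|$. Define
$$L=M^4,\qquad \Phi(T)=\prod_j\kappa_j(\omega_jT-\theta_j),\qquad \mu(\mathrm dT)=\Phi(T)e^{-T/L}\,\frac{\mathrm dT}{L},$$
$$m(t)=\mu([t,\infty)),\qquad F_j(t)=\int_t^\infty(p_j(T)-q_j)\,\mu(\mathrm dT).$$
By Assumption~\ref{a:eta} and the monotonicity of $\eta_{2N}$, we can let $M\to\infty$ along a sequence on which $\eta:=\eta_{2N}(2M)\ge cM^{-\ell}$. Then $L\eta\ge cM$, and $L\eta\ge cM^2$ if there is an inner index. The constants below do not depend on $M$.

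\textbf{Estimates of $m$ and $F_j$.} Each of the functions $\Phi$ and $(p_j-q_j)\Phi$ has the form $\sum_k a_ke^{ik\cdot\omega T}$, where $|k_l|\le M$ for $l\in S$ and $|k_l|\le N$ for $l\notin S$. By (\ref{eq:FK}) the coefficients satisfy
\begin{center}
\begin{tabular}{lll}
for $\Phi$: & $a_0=1$, & $|a_k|\le1$;\\
for $(p_j-q_j)\Phi$, $j\in S$: & $|a_0|\le KM^{-2}$, & $|a_k|\le\pi/M$;\\
for $(p_j-q_j)\Phi$, $j\notin S$: & $a_0=0$, & $|a_k|\le2$.
\end{tabular}
\end{center}
Accordingly, $m$ and $F_j$ have the form
\begin{equation}\label{eq:tail}
e^{-t/L}\sum_k\frac{a_ke^{ik\cdot\omega t}}{1-iL\,k\cdot\omega}.
\end{equation}
There are at most $KM^4$ frequencies $k\cdot\omega$. They are $\eta$-separated and include zero. Hence
$$\sum_{k\ne0}\frac1{L|k\cdot\omega|}\le\frac{K\log M}{L\eta}\to0,\qquad\sum_{k\ne0}\frac1{(L\,k\cdot\omega)^2}\le\frac K{(L\eta)^2}.$$
The first bound shows that, uniformly in $t\ge0$,
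\begin{equation}\label{eq:unif}
e^{t/L}m(t)\to1,\qquad e^{t/L}F_j(t)\to0.
\end{equation}

For $\eta$-separated frequencies, the integral of $|\sum_k a'_ke^{ik\cdot\omega t}|^2$ over any interval of length $L$ is at most $(L+2\pi/\eta)\sum_k|a'_k|^2$, see \cite{MV}. We apply this to the sum in (\ref{eq:tail}) on the intervals $[nL,(n+1)L]$. For every extreme or inner index $j$ this gives
\begin{equation}\label{eq:L2}
\int_0^\infty e^{t/L}|F_j|^2\dd t\le KL\Big(|a_0|^2+\frac{\max_k|a_k|^2}{(L\eta)^2}\Big)\le K.
\end{equation}

Let $f_n$ be the maximum of $|F_j(t)|$ over these indices and over $t\in[n,n+1]$, with $f_n=0$ if there are no such indices. Put $\mu_n=\mu([n,n+1])$. The variation of $F_j$ on $[n,n+1]$ is at most $2\mu_n$, so on this interval $|F_j|\le\int_n^{n+1}|F_j|\dd t+2\mu_n$. Since $|S|\le4$, we have $\Phi\le KL$ and $\mu_n\le Ke^{-n/L}$. Therefore $\sum_n e^{n/L}\mu_n^2\le Km(0)\le K$. Together with (\ref{eq:unif}) and (\ref{eq:L2}) this yields
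\begin{equation}\label{eq:fn}
\sum_{n\ge0}e^{n/L}f_n^2\le K,\qquad\sup_nf_n\to0.
\end{equation}

\textbf{The averaged increment.} Suppose that $\Delta(T)\ge2\eps>0$ for all $T\ge T_0$. By (\ref{eq:unif}), $\mu([0,T_0])\to0$ and $m(T_0)\to1$. So for large $M$, by (\ref{eq:Delta}) and Fubini's theorem,
$$\eps\le\int_0^\infty\Delta\dd\mu\le\sum_j\int_0^\infty\big(|F_j|-m|\sigma_j|\big)|v_j|\dd t.$$
By (\ref{eq:unif}), the terms with constant indices are nonpositive for large $M$. Let $C_n$ be the sum of $\int_n^{n+1}|\sigma_jv_j|\dd t$ over the other indices. These numbers are bounded and do not depend on $M$. Lemma~\ref{l:growth} and (\ref{eq:unif}) give
\begin{equation}\label{eq:contr}
\eps\le K\sum_nf_n\sqrt{C_n}-\frac12\sum_ne^{-n/L}C_n.
\end{equation}

Denote the last sum by $X$. By (\ref{eq:fn}) and Cauchy's inequality, $0\le K\sqrt X-X/2$, so $X\le K$. Letting $M\to\infty$, we find $\sum_nC_n<\infty$. Now (\ref{eq:fn}) gives, for each $n_1$,
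$$\limsup_{M\to\infty}\sum_nf_n\sqrt{C_n}\le K\Big(\sum_{n\ge n_1}C_n\Big)^{1/2}.$$
The right side is arbitrarily small, which contradicts (\ref{eq:contr}).
\end{proof}

\section{Proof of Proposition \ref{p:five}}\label{ap:five}

By (\ref{eq:rad}), a displacement $w$ in the direction $-q$ gains at all horizons where $p(T)$ is not too close to $q$. At the remaining horizons we add a displacement tangent to the torus, in a direction along which $p(T)$ moves slowly.

\begin{proof}
The payoff is a sum over the oscillators, so it is enough to treat $d=5$. Put $\eps=10^{-3}$, and for large $n$ put
$$L=2^n,\qquad\delta=L^{-1/4+\eps},\qquad\delta'=L^{-1/4-4\eps}.$$
Let $H=\lfloor L^{1/4-7\eps}\rfloor$. The $(H+1)^5$ numbers $k\cdot\omega$ with $0\le k_j\le H$ lie in an interval of length $KH$. Subtracting the two closest, we find $k\in\ZZ^5$, depending on $n$, with
\begin{equation}\label{eq:Dir}
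0<|k|\le KL^{1/4-7\eps},\qquad|k\cdot\omega|\le KL^{-1+28\eps}.
\end{equation}
Let $\ee=k/|k|$.

\textbf{The exceptional phases.} Let $\Omega_n$ be the set of $\theta$ for which some $T\in[L,2L]$ satisfies both $|\xi(T)|\le\delta$ and $|\ee\cdot\xi(T)|\le\delta'$. Replace $T$ by the nearest point $T_1$ of a fixed grid of step $\delta$. Since $\delta|\ee\cdot\omega|\le\delta'$, the vector $\omega T_1-\theta$ lies, modulo $2\pi$, in the set $\{x:|x|\le K\delta,\ |\ee\cdot x|\le2\delta'\}$. This set has volume at most $K\delta^4\delta'$. So the measure of $\Omega_n$ is at most $KL\delta^3\delta'=KL^{-\eps}$. By the Borel--Cantelli lemma almost every $\theta$ belongs to only finitely many $\Omega_n$. Fix such a $\theta$.

\textbf{The displacement.} Let $X_n(T)$ be the point of $[-1,1]$ nearest to
$$\frac{\sin\big(k\cdot(\omega T-\theta)\big)}{|k|\delta'}.$$
Let $\Lambda_n$ be the continuous function that equals $1$ on $[L,2L]$, vanishes outside $(L/2,4L)$, and is affine on the two remaining intervals. Define
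$$w^{n}_j(T)=iq_j\ee_j\frac{\Lambda_n(T)X_n(T)}{\delta'},\qquad w(T)=-T^{1/2-\eps}q+\sum_nw^{n}(T).$$
We have $|\dot X_n|\le|k\cdot\omega|/\delta'$, and the variation of $X_n$ on $[L/2,4L]$ is at most $K(1+L|k\cdot\omega|)$. By (\ref{eq:Dir}) the energy of $w^n$ is therefore at most
$$\frac{K}{\delta'^2}\Big(\frac1L+\frac{|k\cdot\omega|}{\delta'}\big(1+L|k\cdot\omega|\big)\Big)\le KL^{-1/4+68\eps}.$$
On $[L,2L]$ only $w^{n-1}$, $w^n$, $w^{n+1}$ can be nonzero. Hence $w$ has finite energy.

\textbf{The gain.} Let $T\in[L,2L]$ and $\xi=\xi(T)$. By (\ref{eq:rad}) the first term of $w$ contributes at least $cL^{1/2-\eps}|\xi|^2$ to $\langle p(T)-q,w(T)\rangle$. If $|\xi|>\delta$, this is at least $cL^\eps$.

Suppose that $|\xi|>L^{-1/4+6\eps}$. The other terms contribute at most $KL^{1/4+4\eps}|\xi|$ in absolute value. This is $o(L^{1/2-\eps}|\xi|^2)$, so the total is at least $cL^\eps$.

Suppose now that $|\xi|\le L^{-1/4+6\eps}$. Then $|\xi|^3/\delta'=o(1)$, and
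$$\langle p(T)-q,w^n(T)\rangle=\frac{\Lambda_nX_n}{\delta'}\sum_j\ee_j\sin\xi_j=\Lambda_nX_n\frac{\ee\cdot\xi}{\delta'}+o(1).$$
By (\ref{eq:Dir}) we have $|k\cdot\xi|\le\pi/2$, so $X_n$ has the sign of $\ee\cdot\xi$. Thus $w^n$ contributes at least $-o(1)$, and the same argument applies to $w^{n\pm1}$. If $|\xi|>\delta$, the total is again at least $cL^\eps$. If $|\xi|\le\delta$, then $|\ee\cdot\xi|>\delta'$, because $\theta\notin\Omega_n$. In this case $|X_n|\ge2/\pi$ and $\Lambda_n=1$, so the total is at least $2/\pi-o(1)$.

Hence (\ref{eq:gain}) holds, and Lemma~\ref{l:real} applies.
\end{proof}

\section{Proofs of Propositions \ref{p:series} and \ref{p:mixed}}\label{ap:series}

In this appendix $\chi=\nu/(\nu+2)$.

\subsection{Optimality}

We use the estimate of the filling time from \cite[Theorem D]{BGW}, see also \cite[Remark 4.1]{BBB}. Under Assumption~\ref{a:dio} there is $A\ge1$ with the following property. For every $\delta\in(0,1]$ and every interval $I$ of length $A\delta^{-\nu}$, the points $\omega T$, $T\in I$, are $\delta$-dense modulo $2\pi$. In particular, for every $q\in\TT^d$,
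\begin{equation}\label{eq:fill}
\rho_n\le K2^{-n/\nu}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:series}, part 1]
Suppose that some control overtakes $u^q$. By (\ref{eq:Delta}) there is $\eps>0$ such that
\begin{equation}\label{eq:over}
\langle p(T)-q,z(T)\rangle\ge\eps+C(T)\quad\text{for all large }T.
\end{equation}
We show that (\ref{eq:W}) converges. For large $n$ let $\tau=\tau_n$ be a point of $[2^n,2^{n+1}]$ with $\rho(\tau)=\rho_n$. Put
$$\delta=2^{-n/(\nu+2)},\qquad G=A\delta^{-\nu}=A2^{n\chi}.$$
Then $G\le\tau/2$ and $\delta^2\tau\le2G$, and (\ref{eq:fill}) gives $\rho_n\le\delta$.

\textbf{The tangential part of $z(\tau)$.} Let $Z=z(\tau)$ and $V_j=\operatorname{Re}(iq_j\bar Z_j)$. Since $p_j(T)=q_je^{i\xi_j(T)}$, for every $T$ we have
\begin{equation}\label{eq:Taylor}
\langle p(T)-q,Z\rangle\le V\cdot\xi(T)+|\xi(T)|^2|Z|.
\end{equation}
Let $D$ be the maximum of $|z(T)-Z|$ over $T\in[\tau-G,\tau]$. If $V\ne0$, choose $T$ in this interval with $\xi(T)$ within $\delta$ of $-2\delta V/|V|$. Then $|\xi(T)|\le3\delta$ and $V\cdot\xi(T)\le-\delta|V|$. By (\ref{eq:over}) and (\ref{eq:Taylor}),
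$$0\le-\delta|V|+9\delta^2|Z|+3\delta D.$$
So in any case $|V|\le9\delta|Z|+3D$. Now use (\ref{eq:over}) and (\ref{eq:Taylor}) at $T=\tau$, where $|\xi|\le2\rho_n\le2\delta$:
\begin{equation}\label{eq:key}
\eps+C(\tau)\le K\rho_n(\delta|Z|+D).
\end{equation}

\textbf{Comparison with the loss.} Put
$$Y_n=\int_0^{\tau}\Big(\frac{1+t}{\tau}\Big)^{1/2}\dd C(t).$$
Split $[\tau-G,\tau]$ into at most $G+1$ intervals of length at most one. Lemma~\ref{l:growth} and Cauchy's inequality give
$$D^2\le KG\big(C(\tau)-C(\tau-G)\big)\le KGY_n.$$
Similarly, let $C_l$ be the increment of $C$ on $[l,l+1]\cap[0,\tau]$ for integers $0\le l<\tau$. Then
$$|Z|^2\le K\Big(\sum_l\sqrt{C_l}\Big)^2\le K\sum_l(1+l)^{-1/2}\sum_l(1+l)^{1/2}C_l\le K\tau Y_n.$$
Since $\delta^2\tau\le2G$, inequality (\ref{eq:key}) yields $(\eps+C(\tau))^2\le K\rho_n^2GY_n$. The function $C$ is nondecreasing, so
$$\rho_n^{-2}2^{-n\chi}\le K\int_0^{\tau_n}\Big(\frac{1+t}{\tau_n}\Big)^{1/2}\frac{\mathrm dC(t)}{(\eps+C(t))^2}.$$
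The sum of $((1+t)/\tau_n)^{1/2}$ over those $n$ for which $\tau_n\ge t$ is bounded uniformly in $t$. Hence a tail of series (\ref{eq:W}) is at most $K\int_0^\infty(\eps+C)^{-2}\dd C\le K/\eps$.
\end{proof}

\subsection{Returns}

Let Assumption~\ref{a:ret} hold with exponent $\nu$ for the set $S$ of extreme indices. Then $p_S$ is not periodic, so it is injective. Its derivative does not vanish, and therefore
\begin{equation}\label{eq:sep}
|p_S(T)-p_S(T')|\ge c\min\big(|T-T'|,\,|T-T'|^{-1/\nu}\big)\quad\text{for all }T\neq T'.
\end{equation}

Put $\beta=0.24$ and $E=\{T\ge T_0:\rho(T)\le T^{-\beta}\}$, where $T_0$ is large. If $T<T'$ lie in $E$, then by (\ref{eq:sep}) either $T'-T\le KT^{-\beta}$ or $T'-T\ge cT^{\beta\nu}$. So $E$ splits into short \emph{clusters} that are far apart. Choose a point $T_1$ in each cluster, and let $\tau$ minimize $\rho$ on $[T_1-1,T_1+1]$. We call these times $\tau$ \emph{returns}. By (\ref{eq:sep}), $|\tau-T_1|\le KT_1^{-\beta}$. For large $T_0$ the returns have the following properties.
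\begin{enumerate}
\item[(i)] $0<\rho(\tau)\le2\tau^{-\beta}$. The cluster lies within $K\tau^{-\beta}\le\frac12$ of $\tau$. The next return is at distance at least $c\tau^{\beta\nu}$.
\item[(ii)] The unit vector $\ee_\tau=(p_S(\tau)-q_S)/\rho(\tau)$ satisfies
$$\langle p(T)-q,\ee_\tau\rangle\ge\rho(\tau)-K\rho(T)^2\quad\text{for }|T-\tau|\le\tfrac12.$$
\end{enumerate}
To prove (ii), note that $\tau$ is an interior minimum, so $\langle\dot p(\tau),\ee_\tau\rangle=0$. The left side is therefore at least $\rho(\tau)-K|T-\tau|^2$. By (\ref{eq:sep}), $c|T-\tau|\le\rho(T)+\rho(\tau)\le2\rho(T)$.

Below $\Lambda(t)=\max(1-|t|,0)$, and sums over $\tau$ run over the returns.

\begin{proof}[Proof of Proposition \ref{p:mixed}, part 1]
Let $j$ be an inner index. Put
$$w_S(T)=-T^{0.49}q_S,\qquad w_j(T)=\sum_\tau\Lambda\Big(\frac{T-\tau}{\tau^{0.6}}\Big)p_j(\tau),$$
and let the other components vanish. Since $\beta\nu>0.6$, the terms of the sum have disjoint supports by (i). So $|w_j|\le1$ and $|\dot w_j|\le KT^{-0.6}$, and $w$ has finite energy.

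Outside $E$ we have $\langle p(T)-q,w(T)\rangle\ge\frac12T^{0.01}-2$ by (\ref{eq:rad}). On $E$ we have $w_j(T)=p_j(T)+o(1)$ by (i), so the same product is at least $1-|q_j|-o(1)$. Thus (\ref{eq:gain}) holds.
\end{proof}

\begin{lem}\label{l:gain}
Let $\nu\ge3.9$, and let the numbers $a_\tau\ge0$ satisfy $\sum_\tau a_\tau^2\tau^{-\chi}<\infty$. Then there is a function $w=w_S$ of finite energy such that for large $T$
$$\langle p(T)-q,w(T)\rangle\ge\begin{cases}\frac12T^{0.01},&T\notin E,\\[2pt] \frac12a_\tau\rho(\tau),&T\text{ in the cluster of }\tau.\end{cases}$$
\end{lem}
\begin{proof}
With a large constant $B$ put
\begin{align*}
R(T)&=B\max_\tau a_\tau\tau^{1/(\nu+2)}\Lambda\Big(\frac{2(T-\tau)}\tau\Big),\\
w(T)&=-\big(T^{0.49}+R(T)\big)q_S+\sum_\tau a_\tau\Lambda\Big(\frac{T-\tau}{\tau^\chi}\Big)\ee_\tau,
\end{align*}
where $R=0$ if there are no returns. We have $1/(\nu+2)<\beta$, that is, $\chi<\beta\nu$. So by (i) the terms of the last sum have disjoint supports, and its energy is $2\sum_\tau a_\tau^2\tau^{-\chi}$. The maximum in $R$ is locally finite. Hence the energy of $R$ is at most the sum of the energies of its members, which is $4B^2\sum_\tau a_\tau^2\tau^{-\chi}$. Thus $w$ has finite energy.

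By (\ref{eq:rad}) the first term of $w$ contributes $\frac12(T^{0.49}+R(T))\rho(T)^2$. The second term is nonzero only if $|T-\tau|\le\tau^\chi$ for some $\tau$, and then $R(T)\ge\frac12Ba_\tau\tau^{1/(\nu+2)}$.

If $|T-\tau|\le\frac12$, then by (ii) the second term contributes at least
$$\tfrac12a_\tau\rho(\tau)-Ka_\tau\rho(T)^2.$$
If $\frac12<|T-\tau|\le\tau^\chi$, then (\ref{eq:sep}) and (i) give $\rho(T)\ge c\tau^{-1/(\nu+2)}-2\tau^{-\beta}\ge\frac c2\tau^{-1/(\nu+2)}$. So the second term contributes at least
$$-a_\tau\rho(T)\ge-Ka_\tau\tau^{1/(\nu+2)}\rho(T)^2.$$
In both cases the negative part is absorbed by $\frac12R(T)\rho(T)^2$ when $B\ge4K$. Finally, $T^{0.49}\rho(T)^2\ge T^{0.01}$ outside $E$.
\end{proof}

\subsection{The remaining cases of non-optimality}

Let $\nu\ge3.9$. Then $\chi>0.66$ and $\beta\nu>0.93$. By (i) an interval $[L,2L]$ contains at most $KL^{0.07}$ returns. Since $0.07+0.56<0.66$, we have
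\begin{equation}\label{eq:count}
\sum_\tau\tau^{0.56-\chi}<\infty.
\end{equation}
Call a return \emph{close} if $\rho(\tau)<\tau^{-0.27}$. By (\ref{eq:sep}) two close returns $\tau<\tau'$ satisfy
\begin{equation}\label{eq:lac}
\tau'-\tau\ge c\tau^{0.27\nu}\ge c\tau^{1.05}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:series}, part 2]
Take $a_\tau=1/\rho(\tau)$. The part of $\sum_\tau a_\tau^2\tau^{-\chi}$ over the returns that are not close is finite by (\ref{eq:count}). By (\ref{eq:lac}), for large $n$ the interval $[2^n,2^{n+1}]$ contains at most one close return, and its term is at most $\rho_n^{-2}2^{-n\chi}$. So the whole sum is finite. Lemma~\ref{l:gain} gives (\ref{eq:gain}), and Lemma~\ref{l:real} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mixed}, part 2]
Take $a_\tau=\tau^{0.28}$, which is allowed by (\ref{eq:count}). Lemmas~\ref{l:gain} and \ref{l:real} give a control that leaves the constant components unchanged. For large $T$ its increment $\Delta_0(T)$ is at least $-K$ on the clusters of close returns, and at least $cT^{0.01}$ elsewhere. If there are only finitely many close returns, this control overtakes $u^q$.

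Otherwise let $\tau_1<\tau_2<\dots$ be the close returns, and let $j$ be a constant index. Put $Q=1+16/(1-b)$. By (\ref{eq:lac}), $\tau_{n+1}/\tau_n\to\infty$, so $Q^n=\tau_n^{o(1)}$. The inequality
$$b+\sin\omega_j(\tau_n-t)\le-\tfrac12(1-b)$$
holds on a fixed positive fraction of each period. So for all large $n$ it holds on a set $P_n\subset[\tau_n/2,\tau_n-1]$ of measure $Q^n$. Change $u_j$ from $1$ to $-1$ on these sets. By (\ref{eq:JT}) this adds to the increment a term $\Delta_1(T)$ with
$$|\Delta_1(T)|\le4\sum_{\tau_n\le2T}Q^n=T^{o(1)}.$$

Now let $T$ lie in the cluster of $\tau_n$, with $n$ large. Then $T-\tau_n=o(1)$, so $b+\sin\omega_j(T-t)\le-\frac14(1-b)$ on $P_n$. The later sets lie beyond $T$. Hence
$$\Delta_1(T)\ge\frac{1-b}2Q^n-\frac{4Q^n}{Q-1}=\frac{1-b}4Q^n.$$
These bounds together show that $\Delta_0(T)+\Delta_1(T)\to+\infty$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{ap:main}

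\begin{proof}
Let $\omega$ have the properties that parts 1) and 2) of Lemma~\ref{l:generic} assert for almost all frequencies.

\textbf{The four cases.} Case 1) and the sufficiency in case 2) follow from Proposition~\ref{p:suf}. The necessity in case 2) is Proposition~\ref{p:mixed} with $\nu=2.9$. In case 3) there is an inner or a constant index, and Proposition~\ref{p:mixed} applies with $\nu=3.9$.

In case 4), note that $\nu/(2\nu+4)$ equals $\gamma_d$ at $\nu=d-1$. If $\gamma(q)>\gamma_d$, choose $\nu>d-1$ with $\nu/(2\nu+4)<\gamma(q)$. Then infinitely many terms of (\ref{eq:W}) exceed one. If $\gamma(q)<\gamma_d$, choose $\nu\in[3.9,d-1)$ with $\nu/(2\nu+4)>\gamma(q)$. Then (\ref{eq:W}) is dominated by a convergent geometric series. Proposition~\ref{p:series} gives both claims.

\textbf{Category.} Let $d\ge5$. For each $n$, the set of $q\in\TT^d$ such that $|p(T)-q|<1/T$ for some $T>n$ is open and dense. On the intersection of these sets $\gamma(q)\ge1>\gamma_d$. So $W$ is residual.

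\textbf{Upper bound for the dimension.} Let $0<\gamma<\gamma_d$. By case 4), each point of $W$ lies within $2^{-n\gamma}$ of the arc $p([2^n,2^{n+1}])$ for infinitely many $n$. This neighbourhood of the arc is covered by $K2^{n(1+\gamma)}$ balls of radius $K2^{-n\gamma}$. Hence $\dim W\le1+1/\gamma$, and so $\dim W\le1+1/\gamma_d$.

\textbf{Lower bound for the dimension.} We use the following form of the mass transference principle \cite{BV}. Suppose that almost every point of a flat torus of dimension $d-1$ lies in infinitely many of a sequence of balls with radii $r_l\to0$, and let $a>1$. Then the points that lie in infinitely many of the concentric balls with radii $r_l^a$ form a set of dimension at least $(d-1)/a$.

Take $\nu>d-1$ and $\gamma>\gamma_d$. Then $a=\nu\gamma>(d-1)\gamma_d>1$. The curve $p$ meets the section $\Sigma=\{q\in\TT^d:q_d=1\}$ at the times $t_l=2\pi l/\omega_d$. Let $q\in\Sigma$. By (\ref{eq:fill}) there are arbitrarily large $T$ with $|p(T)-q|\le KT^{-1/\nu}$, and each such $T$ is within $KT^{-1/\nu}$ of some $t_l$. So every point of $\Sigma$ lies in infinitely many of the balls with centres $p(t_l)$ and radii $r_l=Kl^{-1/\nu}$. Therefore the set $\{q\in\Sigma:\gamma(q)\ge\gamma\}$ has dimension at least $(d-1)/(\nu\gamma)$.

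The flow $q\mapsto(q_je^{i\omega_jt})_j$ preserves $\gamma(q)$ and is transversal to $\Sigma$. So $W$ contains a diffeomorphic image of the product of this set with an interval, and $\dim W\ge1+(d-1)/(\nu\gamma)$. Letting $\nu\to d-1$ and $\gamma\to\gamma_d$, we obtain
$$\dim W=1+\frac1{\gamma_d}=\frac{3d+1}{d-1},$$
as claimed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AseevVeliov}
S.~M. Aseev and V.~M. Veliov. Needle variations in infinite-horizon optimal control. \emph{Contemporary Mathematics}, 619:1--17, 2014.

\bibitem{Belyakov2015}
A.~O. Belyakov. Necessary conditions for infinite horizon optimal control problems revisited. arXiv:1512.01206, 2015.

\bibitem{Belyakov2019}
A.~O. Belyakov. On a sufficient condition for infinite horizon optimal control problems. arXiv:1909.07379, 2019.

\bibitem{BV}
V.~Beresnevich and S.~Velani. A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures. \emph{Annals of Mathematics}, 164:971--992, 2006.

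\bibitem{BBB}
M.~Berti, L.~Biasco, and P.~Bolle. Drift in phase space: a new variational mechanism with optimal diffusion time. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 82:613--664, 2003.

\bibitem{BohrJessen}
H.~Bohr and B.~Jessen. One more proof of Kronecker's theorem. \emph{Journal of the London Mathematical Society}, 7:274--275, 1932.

\bibitem{BGW}
J.~Bourgain, F.~Golse, and B.~Wennberg. On the distribution of free path lengths for the periodic Lorentz gas. \emph{Communications in Mathematical Physics}, 190:491--508, 1998.

\bibitem{CHL}
D.~A. Carlson, A.~B. Haurie, and A.~Leizarowitz. \emph{Infinite Horizon Optimal Control}. Springer-Verlag, Berlin, 1991.

\bibitem{Cassels}
J.~W.~S. Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem{Felgenhauer}
U.~Felgenhauer. On stability of bang-bang type controls. \emph{SIAM Journal on Control and Optimization}, 41:1843--1867, 2003.

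\bibitem{Halkin}
H.~Halkin. Necessary conditions for optimal control problems with infinite horizons. \emph{Econometrica}, 42:267--272, 1974.

\bibitem{Khlopin2013}
D.~V. Khlopin. Necessity of vanishing shadow price in infinite horizon control problems. \emph{Journal of Dynamical and Control Systems}, 19:519--552, 2013.

\bibitem{Khlopin2019}
D.~V. Khlopin. Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092, version of October 2020.

\bibitem{MV}
H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{Journal of the London Mathematical Society (2)}, 8:73--82, 1974.

\bibitem{Schmidt}
W.~M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. \emph{Acta Mathematica}, 125:189--201, 1970.

\end{thebibliography}

\end{document}
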